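\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\RP}{\mathbb{RP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lk}{lk}
\DeclareMathOperator{\pa}{par}

\title{The Critical Width of Continuous Neural Networks\\ Is $d_x+d_y$ in High Input Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No neural network of width below $\max(d_x,d_y)$ has the universal approximation property (UAP), where $d_x$ and $d_y$ are the input and output dimensions. Cai (2023) attained this bound in the uniform norm with a discontinuous activation function, and asked whether continuous ones can attain it. We show that they cannot, and we find the exact critical width for continuous activations. For every $d_y$ and all sufficiently large $d_x$ it is $d_x+d_y$; for $d_y\le 11$ it suffices that $d_x\ge 675$. The lower bound holds even if each neuron has its own continuous activation function, chosen after the target and the accuracy are known. In these dimensions no continuous activation is therefore better than ReLU, and the minimum width of GELU, SiLU and Mish networks is exactly $d_x+d_y$. Such networks are far from injective, so the usual embedding obstructions do not apply. We instead factor every activation into maps with one decreasing piece, and construct a target with a stable homotopy invariant that no such map can remove.
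\end{abstract}

\section{Introduction}

A deep network has the universal approximation property (UAP) only if its width reaches a threshold $w_{\min}$. For maps from a compact domain $\K\subset\R^{d_x}$ to $\R^{d_y}$, Cai \cite{Cai} proved that $w_{\min}\ge\max(d_x,d_y)$ for all activation functions. In the $L^p$ norm this bound is attained by many continuous activations \cite{Cai,KMP,Shin}. In the uniform norm ($C$-UAP), Cai attained it with the help of the floor function. He left open whether continuous activations suffice. For $d_x=1$ he showed that they do, using an oscillating activation with a universal ordering of extrema (UOE).

The difficulty lies in nonmonotone activations. A network with continuous monotone activations is a limit of embeddings followed by a projection, and the known improvements of Cai's lower bound rest on this fact. A nonmonotone activation can glue distant inputs together, and it can move one part of the data through another. Even for ReLU the picture is incomplete. Hanin and Sellke \cite{HS} proved $w_{\min}\le d_x+d_y$, but for $d_y\ge2$ we know of proofs of equality only in input dimensions at most eight \cite{Park,Hwang,CW}.

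In this paper we determine the minimum width over all continuous activations when the input dimension is large compared with the output dimension. The answer is the sum $d_x+d_y$ in place of the maximum. For example, with $784$ inputs and $10$ outputs the critical width is $784$ if discontinuities are allowed, and $794$ if they are not. Table~\ref{tab:main} compares this with earlier results.

\begin{table}[htp]
\caption{Minimum width for $C$-UAP. The threshold $N(d_y)$ is defined in (\ref{eq:N}).}
\label{tab:main}
\begin{center}\small
\begin{tabular}{llll}
\bf Dimensions & \bf Activation & \bf Minimum width & \bf References\\ \hline
all & arbitrary & $w_{\min}\ge\max(d_x,d_y)$ & \cite{Cai}\\
all & ReLU+FLOOR & $w_{\min}=\max(d_x,d_y,2)$ & \cite{Cai}\\
$d_x=1$ & UOE & $w_{\min}=d_y$ & \cite{Cai}\\
all & ReLU & $d_x+1\le w_{\min}\le d_x+d_y$ & \cite{HS}\\
all & leaky-ReLU & $w_{\min}\le\max(2d_x+1,d_y)$ & \cite{Hwang}\\
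$d_y\le d_x\in\{2,3,4,7,8\}$ & continuous monotone & $w_{\min}\ge d_x+d_y$ & \cite{CW}\\ \hline
$d_x\ge N(d_y)$ & all continuous & $w_{\min}\ge d_x+d_y$ & Theorem~\ref{th:main}\\
$d_x\ge N(d_y)$ & ReLU, GELU, SiLU, Mish & $w_{\min}=d_x+d_y$ & Corollary~\ref{cor:exact}\\ \hline
\end{tabular}
\end{center}
\end{table}

\subsection{Contributions}

\begin{itemize}
\item[1)] We prove $w_{\min}\ge d_x+d_y$ for all continuous activations, for every $d_y$ and all $d_x\ge N(d_y)$. This answers the question of \cite{Cai} in the negative, with the optimal bound.
\item[2)] We obtain the exact minimum width for $C$-UAP in these dimensions for common activations, both monotone and nonmonotone.
\item[3)] We give a method for lower bounds that needs no injectivity of the layers. It records the crossings that a layer reverses as a stable cohomotopy class.
\end{itemize}

\subsection{Related work}

\textbf{Lower bounds.}
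The bound $d_x+1$ is due to \cite{HS} for ReLU and to \cite{Johnson} for limits of injective activations. Further bounds for monotone activations appear in \cite{Park,KMP,Rochau,RenLim}. Hwang \cite{Hwang} expressed the leaky-ReLU width as an embedding problem and found the value $4$ for $d_x=d_y=2$. The closest work is that of Chu and Weinkove \cite{CW}. They prove $w_{\min}\ge d_x+\min(d_x,d_y)$ for continuous monotone activations when $d_x\in\{2,3,4,7,8\}$. As they do, we study the odd map $(x,y)\mapsto F(x)-F(y)$ on pairs of inputs. Their argument ends by contradicting the injectivity of $F$, which is not available to us.

\textbf{Upper bounds.}
Width $d_x+d_y$ suffices for ReLU \cite{HS}, and width $d_x+d_y+1$ suffices for a large class of nonpolynomial activations \cite{KL}. Smaller widths are possible with discontinuous activations \cite{Park,Cai}, or when $d_y$ is large compared with $d_x$ \cite{Hwang}. We use the bound of \cite{HS} unchanged.

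\textbf{Embeddings and stable homotopy.}
Odd maps on spaces of pairs are the basis of the embedding theory of Haefliger \cite{Haefliger} and Weber \cite{Weber}. We use a version due to Skopenkov \cite{Skopenkov}. Describing linking by the overcrossings of a projection is standard for link maps \cite{Koschorke}. Our homotopy classes come from Adams' work on vector fields and the $e$-invariant \cite{Adams62,Adams66}, and from the root invariants computed by Mahowald and Ravenel \cite{MR}.

\subsection{Organization}

Section~\ref{sec:main} states the results. Section~\ref{sec:one} reduces all continuous activations to one simple type. Section~\ref{sec:stable} defines the invariant, and Section~\ref{sec:width} builds the target function. The complete proofs are in the Appendix.

\section{Main results}
\label{sec:main}

A \emph{continuous network} is a map $\R^{d_x}\to\R^{d_y}$ of the form
\[
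f_L=A_{L+1}\circ\sigma_L\circ A_L\circ\cdots\circ\sigma_1\circ A_1,
\]
where the $A_j$ are affine and $\sigma_j$ applies a continuous function $\R\to\R$ to each coordinate. These functions may all be different. The width is the largest dimension of a hidden layer, and the depth $L$ is arbitrary. Throughout, $\K\subset\R^{d_x}$ is compact with nonempty interior. Put
\begin{equation}\label{eq:N}
N(d_y)=12\cdot2^{\lfloor m/2\rfloor}+17m+104,\qquad m=\max(d_y,11).
\end{equation}
Thus $N(d_y)=675$ for $d_y\le11$.

\begin{theorem}\label{th:main}
Let $d_y\ge1$ and $d_x\ge N(d_y)$. There are $f\in C(\K,\R^{d_y})$ and $\varepsilon>0$ such that every continuous network $f_L$ of width less than $d_x+d_y$ satisfies $\sup_{\K}|f-f_L|\ge\varepsilon$.
\end{theorem}

Call $\sigma$ \emph{ReLU-like} if $\sigma$ networks of width one approximate ReLU uniformly on compact intervals. This holds when $\sigma(\lambda t)/\lambda\to\max(t,0)$ locally uniformly as $\lambda\to\infty$, as for GELU, SiLU, Mish, ELU and softplus. It holds for leaky-ReLU by iteration.

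\begin{corollary}\label{cor:exact}
Let $d_x\ge N(d_y)$. For every set of continuous activation functions that contains a ReLU-like function, the minimum width for $C$-UAP on $\K$ is exactly $d_x+d_y$. In particular, this is the least width that any choice of continuous activations can achieve.
\end{corollary}

Some restriction on the dimensions is needed. By Table~\ref{tab:main}, continuous activations achieve width $d_y$ when $d_x=1$ or $d_y>2d_x$.

From now on we write
\[
n=d_x,\qquad m=d_y,\qquad w=n+m-1,
\]
and assume $m\ge11$ and $n\ge N(m)$. Smaller output dimensions are reduced to $m=11$ in Appendix~\ref{app:main}.

\section{Activation functions in dimension one}
\label{sec:one}

An activation function may have any number of extrema, in any order. Since depth is free, we can introduce these extrema two at a time.

\begin{definition}
A \emph{zigzag} is a continuous piecewise linear function $\varphi:\R\to\R$ with finitely many pieces that is either strictly increasing, or strictly increasing, then strictly decreasing, then strictly increasing. A \emph{zigzag layer} is a map $(y_1,\dots,y_w)\mapsto(\varphi(y_1),y_2,\dots,y_w)$ with $\varphi$ a zigzag.
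\end{definition}

\begin{lemma}\label{lem:normal}
On a compact set, every continuous network of width at most $w$ is a uniform limit of maps $\pi\circ G_J\circ\cdots\circ G_1\circ\iota$. Here $\iota:\R^n\to\R^w$ is the standard inclusion, $\pi:\R^w\to\R^m$ is the standard projection, and each $G_j$ is a zigzag layer or an affine map with positive determinant.
\end{lemma}

We need only one property of a zigzag: there are no numbers
\begin{equation}\label{eq:pattern}
t_1>t_2>t_3>t_4\quad\text{with}\quad\varphi(t_1)<\varphi(t_2)>\varphi(t_3)<\varphi(t_4).
\end{equation}
Our target will force some single layer to contain this pattern, however deep the network is.

\section{Connection to stable homotopy theory}
\label{sec:stable}

For a finite complex $X$, let $\pi^j(X)=\{X_+,S^j\}$ be its stable cohomotopy group. We evaluate its elements on homology classes, and take their cup products, through their images in $H^j(X;\Z)$. Stable homotopy groups are written $\pi^s_*$.

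Let $\xi$ be the sign representation of $\Z/2$. If $X$ has a free involution and $V$ is a virtual representation, put $\pi^V_{\Z/2}(X)=\{X_+,S^V\}^{\Z/2}$; see \cite{LMS}. The cofibration $\Z/2_+\to S^0\to S^\xi$ gives an exact sequence
\begin{equation}\label{eq:gysin}
\pi_{\Z/2}^{V+\xi-1}(X)\longrightarrow\pi^{\dim V}(X)\xrightarrow{\ \tr\ }\pi_{\Z/2}^V(X),
\end{equation}
in which the first map forgets the involution and $\tr$ is the transfer.

Let $\Delta,\Delta':X\to\R^j\setminus0$ be odd maps. The straight homotopy between them is a map of pairs $(X\times I,X\times\partial I)\to(\R^j,\R^j\setminus0)$. It defines the \emph{difference class}
\[
d(\Delta,\Delta')\in\pi^{j\xi-1}_{\Z/2}(X).
\]
Any odd homotopy in $\R^j$ gives the same class. Hence $d$ depends only on the odd homotopy classes of its arguments in $\R^j\setminus0$, and $d(\Delta,\Delta'')=d(\Delta,\Delta')+d(\Delta',\Delta'')$. If $\dim X\le2j-4$ and $\Delta$ is fixed, every class occurs as $d(\Delta,\Delta')$, by the fibrewise suspension theorem \cite{CJ}.

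\subsection{The crossings reversed by a layer}

Two inputs with clearly different target values must stay distinct in every hidden layer. A zigzag layer changes only the first coordinate of their difference. So consider two nowhere zero maps
\[
\Delta=(s,z),\quad\Delta'=(s',z):\ X\to\R\times\R^{w-1}.
\]
For signs $i,i'\in\{+,-\}$, define $\beta^{ii'}:X\to\R^{w-1}\cup\{\infty\}=S^{w-1}$ by
\[
\beta^{ii'}=\frac{z}{\min(is,i's')}\quad\text{if }\min(is,i's')>0,\qquad\beta^{ii'}=\infty\quad\text{otherwise}.
\]
This map is continuous, because $z\ne0$ where $s$ or $s'$ vanishes. The class $\beta^{+-}$ records the overcrossings that become undercrossings. Likewise let $\gamma(\Delta)\in\pi^{w-1}(X)$ be the class of the map equal to $z/s$ where $s>0$ and to $\infty$ elsewhere. Up to a fixed sign, it is the class of $\Delta/|\Delta|$.

\begin{lemma}\label{lem:flip}
\begin{itemize}
\item[(a)] $\gamma(\Delta)=\beta^{++}+\beta^{+-}$ and $\gamma(\Delta')=\beta^{++}+\beta^{-+}$.
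\item[(b)] If $X$ has a free involution and $\Delta,\Delta'$ are odd, then $d(\Delta,\Delta')=\pm\tr\beta^{+-}$.
\item[(c)] Let $X\subset\R^n\times\R^n$, $\Delta=F(x)-F(y)$ and $\Delta'=GF(x)-GF(y)$, where $F:\R^n\to\R^w$ is continuous and $G$ is a zigzag layer. If $x_1,\dots,x_4:C\to\R^n$ are maps whose consecutive pairs lie in $X$, then
\[
(x_1,x_2)^*\beta^{+-}\smile(x_2,x_3)^*\beta^{++}\smile(x_3,x_4)^*\beta^{+-}=0.
\]
\end{itemize}
\end{lemma}

\subsection{A self-linking that survives in width $w$}

Write $\RP_a^b$ for the stunted projective spectrum with one cell in each dimension from $a$ to $b$. It is the Thom spectrum of $a$ copies of the tautological line bundle over $\RP^{b-a}$. Put $M=2^{\lfloor m/2\rfloor+1}$.

\begin{lemma}\label{lem:alpha}
For every even $n_0$ there are integers $p,q_0$ with $p+q_0=n_0-1$ and $m+1\le p-q_0\le m+2M$, and a class $\alpha\in\pi_p^s(S^{q_0})$ of $2$-power order, such that
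\begin{itemize}
\item[(i)] $\alpha$ lifts through the collapse $\RP_{q_0-m}^{q_0}\to S^{q_0}$;
\item[(ii)] $\alpha$ has nonzero image under the inclusion $S^{q_0}\to\RP_{q_0}^{q_0+m-1}$.
\end{itemize}
\end{lemma}

Apply the lemma to the even number $n_0\in\{n,n+1\}$. Put $q=n-1-p$ and $\delta=p-q$. Thus $q=q_0$ for even $n$, and $q=q_0-1$ for odd $n$. We have $m+1\le\delta\le m+2M+1$, so $n\ge N(m)$ gives $q\ge\delta+7m+50$. Choose four more dimensions as follows.
\begin{itemize}
\item $h=p+a$ and $k=q-a$, where $a$ is the multiple of $8$ in $[m+2,m+9]$. Thus $h+k=n-1$.
\item $\ell\equiv3\pmod4$ with $k-\ell\in\{2,3,4,9\}$.
\item $r\equiv p-2\pmod8$ with $\ell-m-7\le r\le\ell-m$.
\end{itemize}
From $r\ge q-2m-25$ and $h\le q+\delta+m+9$ we obtain
\begin{equation}\label{eq:ranges}
h+m<2r,\qquad2(h+m)-n\le r-3,\qquad3(h+m+1)\le2n.
\end{equation}
Consecutive terms of the list
\begin{equation}\label{eq:list}
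0<r<\ell<k<q<p<h<k+\ell
\end{equation}
differ by at least $m$, except that $2\le k-\ell\le9$. As $m\ge11$, no two terms differ by $m-1$.

Each stable stem of degree $1$ modulo $8$ contains an element of order two with complex $e$-invariant $1/2$. Such an element is \emph{indecomposable}: it is not a sum of composites of elements of positive degree, since the complex $e$-invariant vanishes on these \cite[\S\S3, 7, 12]{Adams66}. Let $\mu\in\pi_{p-1}(S^r)$ and $\mu'\in\pi_{h-1}(S^r)$ be such elements; these groups are stable by (\ref{eq:ranges}). Define
\[
P=\begin{cases}S^r\cup_\mu e^p,&n\text{ even},\\(S^r\vee S^q)\cup_{\mu+\alpha}e^p,&n\text{ odd},\end{cases}
\qquad\qquad\hat P=P\cup_{\mu'}e^h.
\]
We realize them as polyhedra of dimensions $p$ and $h$, and write $e_t$ for the homology class of a cell of dimension $t$. Let
\[
T=P\times P\times S^{m-1},\qquad\text{with the involution }(x,y,v)\mapsto(y,x,-v).
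\]
For even $n$, let $\alpha_T\in\pi^{w-1}(T)$ be the collapse onto the top cell followed by $\alpha$. Transfers on $T$ take values in $\pi_{\Z/2}^{w\xi-1}(T)$.

\begin{lemma}\label{lem:test}
There is an odd map $\Lambda:\hat P\times\hat P\times S^{m-1}\to S^{n-1}$ with the following properties, where $\lambda\in\pi^{n-1}(P\times P)$ is its restriction at a fixed $v$.
\begin{itemize}
\item[(a)] If $n$ is even, $\lambda$ is the collapse onto the top cell followed by $\pm\alpha$. Moreover, $\tr\alpha_T$ is nonzero and has $2$-power order.
\item[(b)] If $n$ is odd, $\lambda(e_p\times e_q)=\pm1$. Moreover, every $\beta\in\pi^{w-1}(T)$ with $\tr\beta=0$ has an even value on $e_p\times e_q\times[S^{m-1}]$.
\end{itemize}
\end{lemma}

We shall place copies of $\hat P$ in $\R^n$, one for each target value in a ball, linked with each other as $\Lambda$ prescribes. Lemma~\ref{lem:test} will show that a network of width $w$ has to reverse some of their crossings.

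\section{Determining the minimal width}
\label{sec:width}

\subsection{The target function}

Besides $\hat P$ we use three manifolds $B$, $A$ and $\Sigma$, whose role is to produce the pattern (\ref{eq:pattern}). The manifold $B$ is an $S^\ell$-bundle over $S^k$. It has cells in dimensions $0,\ell,k,k+\ell$, and its $k$-cell is attached to the fibre by a map of stable order two. Let $D^m$ be the closed unit ball.

\begin{lemma}\label{lem:target}
There are such a bundle $B$, a closed oriented manifold $A$ of dimension $n-1-\ell$, a hypersurface $\Sigma=S^k\times S^h\subset\R^n$, and continuous maps
\[
E:(\hat P\sqcup B\sqcup A)\times D^m\to\R^n,\qquad f:\R^n\to D^m,
\]
with the following properties. Give $E(x,c)$ the \emph{label} $c$ if $x\in\hat P\sqcup B$, and the label $c/2$ if $x\in A$. Give the points of $\Sigma$ the label $0$. Put $Y=E((\hat P\sqcup B)\times S^{m-1})$.
\begin{itemize}
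\item[(a)] At a labelled point, $f$ differs from each of its labels by less than $1/10$. Also $|f|=1$ exactly on $Y$.
\item[(b)] On $\hat P\times\hat P\times S^{m-1}$, the map $E(x,v)-E(y,-v)$ is homotopic to $\Lambda$ through odd maps to $\R^n\setminus0$.
\item[(c)] $Y$ is the disjoint union of a polyhedron and a smooth submanifold. The map $(\hat P\sqcup B)\times S^{m-1}\to Y$ is a homology isomorphism in degrees at least $r-1$. The projection to $\hat P\sqcup B$ factors through this map up to homotopy.
\item[(d)] Let the cycles $e_h$ of $\hat P$, $e_k$ and $e_\ell$ of $B$, and $[A]$ be placed in $\R^n$ by $E(\cdot,c)$, for any values of $c$. With $S^k,S^h$ the factors of $\Sigma$, the linking numbers $\lk(e_h,e_k)$, $\lk(e_h,S^k)$ and $\lk(e_k,S^h)$ are $\pm1$, and $\lk(e_\ell,A)\ne0$.
\end{itemize}
\end{lemma}

This $f$ is our target. Choose a compact polyhedron $O\subset\R^n\setminus Y$ that is a deformation retract and contains all points with label $0$. By (a), $f$ separates each pair in $Y\times O$, and each pair of points with labels at least $1/4$ apart. These pairs form a compact set. Choose a compact polyhedron
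\[
\Omega\subset\{(x,y):f(x)\ne f(y)\}
\]
that contains them and is invariant under $(x,y)\mapsto(y,x)$. For $\beta\in\pi^{w-1}(\Omega)$, write $\beta^*$ for its pullback under this exchange. Write $\beta|_T$ for its pullback under $(x,y,v)\mapsto(E(x,v),E(y,-v))$.

\subsection{One parity controls all the crossings}

Let $\mathcal I=\{r,\ell,k,p,h\}$, with $q$ added if $n$ is odd. For $t\in\mathcal I$, Lemma~\ref{lem:target}(c) and (\ref{eq:list}) show that $H_t(Y)=\Z e_t$ and that $H_{t-1}(Y)$ is free. By Alexander duality there is a unique integer $b_t(\beta)$ such that
\begin{equation}\label{eq:b}
\beta\big((e_t\times[S^{m-1}])\times o\big)=b_t(\beta)\lk(e_t,o)\qquad\text{for all }o\in H_{n-1-t}(O).
\end{equation}

\begin{lemma}\label{lem:rigid}
For $\beta\in\pi^{w-1}(\Omega)$, all the integers $b_t(\beta)$ and $b_t(\beta^*)$, $t\in\mathcal I$, have the same parity. If $n$ is even, then $\beta|_T=\pm b_p(\beta)\alpha_T$. If $n$ is odd, then $\beta|_T(e_p\times e_q\times[S^{m-1}])=\pm b_p(\beta)$.
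\end{lemma}

The reason is that $\beta$ is defined on the product of $Y$ with its whole complement. Duality turns it into a stable map from $Y$ to a suspension of $Y$, and this map must respect the attaching maps. We denote the common parity by $\pa(\beta)\in\Z/2$. It is additive in $\beta$.

\begin{lemma}\label{lem:product}
There are a finite complex $C$ and maps $x_1,\dots,x_4:C\to\R^n$, with consecutive pairs in $\Omega$, such that
\[
(x_1,x_2)^*\beta_1\smile(x_2,x_3)^*\beta_2\smile(x_3,x_4)^*\beta_3\ne0
\]
whenever $\pa(\beta_1)=\pa(\beta_2)=\pa(\beta_3)=1$.
\end{lemma}

Theorem~\ref{th:main} follows from two conflicting requirements. Lemma~\ref{lem:test} requires some layer of an approximating network to have $\pa(\beta^{+-})=1$. Lemmas~\ref{lem:flip}(c) and~\ref{lem:product} require every layer to have $\pa(\beta^{+-})=0$.

\section{Conclusion}

For large input dimension there are two different critical widths for uniform approximation. Arbitrary activations reach $\max(d_x,d_y)$, and continuous activations reach $d_x+d_y$. Continuity therefore costs exactly one neuron per output, and no amount of oscillation reduces this cost.

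Our threshold $N(d_y)$ grows like $2^{d_y/2}$. This growth comes only from the periodicity used in Lemma~\ref{lem:alpha}, and we do not claim that it is optimal. The method does not determine the critical width when $d_x$ and $d_y$ are comparable.

\appendix

\section{Proof of the lemmas}

\subsection{Proof of Lemma~\ref{lem:normal}}

Call a continuous piecewise linear function on $\R$ \emph{admissible} if it has finitely many pieces, all slopes are nonzero, and the first and last slopes are positive. On a compact interval, admissible functions are dense in the continuous functions.

We show that an admissible $\varphi$ is a composition of zigzags, by induction on its number of laps, that is, maximal intervals of monotonicity. With one lap it is a zigzag. Otherwise choose a bounded lap $[a,b]$ for which $|\varphi(a)-\varphi(b)|$ is least. The two adjacent laps then contain points $a'<a$ and $b'>b$ with $\varphi(a')=\varphi(b)$ and $\varphi(b')=\varphi(a)$. Choose $\theta=\pm1$ so that $\theta\varphi$ decreases on $[a,b]$. Let $\psi=\theta\varphi$ on $[a',b']$, and extend $\psi$ continuously with slope one.

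Then $\psi$ is a zigzag. It maps $(-\infty,a']$, $[a',b']$ and $[b',\infty)$ onto three consecutive intervals, and it is injective on the first and the last. Hence $\varphi=\varphi_1\circ\psi$, where $\varphi_1(t)=\theta t$ on the middle interval. The function $\varphi_1$ is admissible and has two laps fewer.

Now pad all hidden layers of the network to width $w$. After a small perturbation, all affine maps have full rank. The first is then an invertible affine map composed with $\iota$, and the last is $\pi$ composed with an invertible affine map. Apply the activations one coordinate at a time, using permutations to bring each to the first coordinate. An affine map with negative determinant is the composite of one with positive determinant and the activation $t\mapsto-t$ on the first coordinate. Finally, approximate each activation by an admissible function on a sufficiently large compact interval, and factor it into zigzags. \qed

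\subsection{Proof of Lemma~\ref{lem:flip}}

A map to $\R^j\cup\{\infty\}$ is determined up to homotopy by its germ along the preimage of $0$. Multiplying this germ by a positive function does not change the class. If the preimage is a disjoint union of closed sets, the stable class is the sum of the classes of the pieces.

(a) On $\{z=0\}$ neither $s$ nor $s'$ vanishes. So $\{z=0,s>0\}$ splits into two closed sets according to the sign of $s'$, and all the germs are positive multiples of $z$. The second identity is proved in the same way.

(b) The zeros of $((1-t)s+ts',z)$ lie in the two open sets $\{s>0>s'\}\times I$ and $\{s<0<s'\}\times I$. These are disjoint and exchanged by the involution. So $d(\Delta,\Delta')$ is the transfer of the class of the first piece. On that piece, $(1-t)s+ts'$ decreases strictly through $0$ as $t$ runs over $I$. Its class is therefore the suspension of $\beta^{+-}$, up to sign.

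(c) Suppose that all three maps were finite at some point of $C$. The first coordinates $t_i$ of the points $F(x_i)$ would then satisfy (\ref{eq:pattern}). Hence the smash product of the three maps is the constant map $C\to S^{3(w-1)}$, and the cup product vanishes. \qed

\subsection{Proof of Lemma~\ref{lem:alpha}}

We work $2$-locally and use three published results.
\begin{itemize}
\item[(P)] \emph{James periodicity} \cite{Atiyah,Adams62}. The sum of $M$ copies of the tautological line bundle on $\RP^m$ is stably trivial. Hence $\RP_{a+M}^{b+M}\simeq\Sigma^M\RP_a^b$ for $b-a\le m$, compatibly with the top and bottom cells up to sign.
\item[(R)] \emph{Root invariants of the powers of two} \cite[Theorem 2.17]{MR}. Let $\iota_j:S^{-1}\to\RP_{-j}^\infty$, $j\ge1$, be the standard compatible maps. For every positive $d\equiv1,3,7\pmod8$, some $2^i$ has its root invariant in the $d$-stem. That is, $2^i\iota_d=0$ and $2^i\iota_{d+1}\ne0$.
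\item[(V)] \emph{Vector fields on spheres} \cite{Adams62,Atiyah}. Let $j\equiv4\pmod8$ and $u=2^{j/2}$, so that the Radon--Hurwitz number of $u$ is $j$. The attaching map $S^{u-2}\to\RP_a^{u-2}$ of the $(u-1)$-cell is stably null for $a=u-j$, and stably essential for $a=u-j-1$. In the second case the target has $2$-primary homology, so the map is essential $2$-locally.
\end{itemize}
By (P), we may shift $p$ and $q_0$ by a common multiple of $M$ when checking (i) and (ii). We choose $d=p-q_0$ in $[m+1,m+2M]$, and then $p=(n_0-1+d)/2$.

If $n_0\equiv0,4,6\pmod8$, choose $d\equiv-1-n_0\pmod{2M}$. Then $d\equiv7,3,1\pmod8$ and $p\equiv-1\pmod M$. Shift to $(p,q_0)=(-1,-1-d)$ and use (R), with $b=\infty$ below.

If $n_0\equiv2\pmod8$, choose $d\equiv-3-n_0\pmod{2M}$. Then $j=d+1\equiv4\pmod8$ and $p\equiv-2\pmod M$. Since $j\ge m+2$, $M$ divides $u$. Shift to $(p,q_0)=(u-2,u-j-1)$ and use (V), with $b=u-2$.

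In both cases $b\ge q_0+m-1$, and we have a class in $\pi_p^s(\RP_{q_0-m}^b)$ that maps to zero in $\RP_{q_0+1}^b$ but not in $\RP_{q_0}^b$. By exactness it comes from the finite group $\pi_p^s(\RP_{q_0-m}^{q_0})$. Let $\alpha$ be the image of such a lift in $\pi_p^s(S^{q_0})$. Then (i) holds. So does (ii), since $\alpha$ is nonzero even in $\RP_{q_0}^b$. \qed

\subsection{Proof of Lemma~\ref{lem:test}}

Let $\bar P=P/S^r$ and $\bar T=\bar P\times\bar P\times S^{m-1}$. We construct $\Lambda$ on $\bar T$, and pull it back along the map $\hat P\to\bar P$ that collapses $S^r\cup e^h$. The projection $v:\bar T\to S^{m-1}\subset S^{n-1}$ is odd, and $\dim\bar T\le2n-4$. So every class $y\in\pi_{\Z/2}^{n\xi-1}(\bar T)$ equals $d(v,\Lambda)$ for some $\Lambda$. Then $\lambda$ is the restriction of $\pm y$ at a fixed $v$. It therefore suffices to find a suitable $y$.

Collapsing an invariant subcomplex of dimension at most $\dim V-2$ does not change $\pi^V_{\Z/2}$. We apply this to $\bar T$ with $\dim V=n-1$, and to $T$ with $\dim V=w-1$. In both cases we may collapse all cells except those over $e^p\times e^p$, $e^p\times e^q$ and $e^q\times e^p$. This uses $2q+m-1\le n-3$ and $r\le q-2$. Both spaces give the same quotient $W$. Let
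\[
U=S^{p+p\xi}\wedge S(m\xi)_+
\]
be the part over $e^p\times e^p$, where $S(m\xi)=S^{m-1}$ has the antipodal action.

The equivariant dual of $S(m\xi)_+$ is $S(m\xi)_+\wedge S^{1-m\xi}$. Together with the Adams isomorphism \cite{LMS}, this gives
\begin{equation}\label{eq:dual}
\{U,S^{j\xi-1}\}^{\Z/2}\cong\{S^p,S^{(j-p-m)\xi}\wedge S(m\xi)_+\}^{\Z/2}\cong\pi_p^s(\RP_{j-p-m}^{j-p-1}).
\end{equation}
Duality exchanges the inclusion of two antipodal points in $S(m\xi)$ with the collapse onto two antipodal discs. Thus, under (\ref{eq:dual}), restriction at a fixed $v$ becomes the collapse onto the top cell. The transfer of a class on the top cell of $U$ becomes the inclusion of the bottom cell.

\emph{Even $n$.} Here $W=U$ and $q=q_0$. Formula (\ref{eq:dual}) with $j=n$ and Lemma~\ref{lem:alpha}(i) give $y$. Formula (\ref{eq:dual}) with $j=w$ identifies $\pm\tr\alpha_T$ with the nonzero class of Lemma~\ref{lem:alpha}(ii).

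\emph{Odd $n$.} Here $q_0=n-p$, and there is a cofibration
\[
\Z/2_+\wedge U'\longrightarrow W\longrightarrow U,\qquad U'=S^p\wedge S^q\wedge S^{m-1}_+.
\]
An equivariant stable map into an induced spectrum is determined by its projection to one summand. For the connecting map of this cofibration, that projection is $\pm1\wedge\alpha\wedge1:U\to\Sigma U'$. Hence a class $y_0\in\{U',S^{\dim V}\}$ extends to $\{W,S^V\}^{\Z/2}$ if and only if
\begin{equation}\label{eq:obstruction}
\tr(y_0\circ\alpha)=0\quad\text{in }\{U,S^{V+1}\}^{\Z/2}.
\end{equation}

First take $V=n\xi-1$, and let $y_0:U'\to S^p\wedge S^q=S^{n-1}$ be the projection. Apply (\ref{eq:dual}) with $m+1$ in place of $m$ and $j=n+1$. By Lemma~\ref{lem:alpha}(i), $\alpha$ is the restriction to the poles $S(\xi)$ of a class in $\{S^{p+p\xi}\wedge S((m+1)\xi)_+,S^{(n+1)\xi-1}\}^{\Z/2}$. So $\alpha$ is killed by the connecting homomorphism of
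\[
S(\xi)_+\to S((m+1)\xi)_+\to S^\xi\wedge S(m\xi)_+.
\]
The connecting map here is the projection to $S^\xi$ followed by the pinch $S^\xi\to\Sigma\Z/2_+$, which induces the transfer. This proves (\ref{eq:obstruction}), and any extension $y$ of $y_0$ gives $\lambda(e_p\times e_q)=\pm1$.

Now suppose that $\tr\beta=0$. By (\ref{eq:gysin}), $\beta$ underlies an equivariant class of degree $V=(w+1)\xi-2$. The restriction $y_0$ of that class lies in $\{U',S^{w-1}\}=\Z$, and it equals $\pm b$, where $b=\beta(e_p\times e_q\times[S^{m-1}])$. By (\ref{eq:obstruction}) and (\ref{eq:dual}) with $j=w+1$, the image of $b\alpha$ in $\pi_p^s(\RP_{q_0}^{q_0+m-1})$ is zero. Lemma~\ref{lem:alpha}(ii) shows that $b$ is even. \qed

\subsection{Proof of Lemma~\ref{lem:target}}

We use the following case of Skopenkov's disjunction theorem \cite[Theorem 3.1]{Skopenkov}.
\begin{quote}
Let $Q$ be a finite simplicial complex with $3(\dim Q+1)\le2n$. Let $\mathcal D\subset Q\times Q$ be a symmetric union of products of disjoint closed simplices, and let $\Phi:\mathcal D\to S^{n-1}$ be odd. Then there is a piecewise linear map $E:Q\to\R^n$ such that $E(x)-E(y)$ is nonzero on $\mathcal D$ and is homotopic to $\Phi$ through odd maps to $\R^n\setminus0$.
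\end{quote}

(1) \emph{The copies of $\hat P$.} Put $\eta=10^{-3}$ and $Q=\hat P\times D^m$, with $D^m$ identified with a piecewise linear ball. Triangulate $Q$ so that the $D^m$-coordinate varies by less than $\eta$ on each simplex. Let $\mathcal D$ be the union of the products of two simplices whose projections to $D^m$ are disjoint. Set
\[
\Phi((x,c),(y,c'))=\Lambda\Big(x,y,\frac{c-c'}{|c-c'|}\Big).
\]
By (\ref{eq:ranges}) the theorem applies, and the resulting map $E$ satisfies (b). Points with the same image have $D^m$-coordinates less than $2\eta$ apart.

Perturb $E$ into general position, which preserves these properties. By (\ref{eq:ranges}), the points that share their image with another point lie in a subpolyhedron of dimension at most $r-3$. Thus $Q\to X:=E(Q)$ induces isomorphisms in homology and cohomology in degrees at least $r-1$. The same holds for the map from $\hat P\times S^{m-1}$ onto its image. Since $\hat P$ is $(r-1)$-connected, the projection to $\hat P$ is homotopic to a map that is constant on that subpolyhedron. Such a map factors through the image. This proves (c) for $\hat P$.

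(2) \emph{The hypersurface $\Sigma$.} We have $H^h(X)=\Z$ and $H^t(X)=0$ for $t>h$, and $X$ has codimension at least three. By Alexander duality and the Hurewicz theorem, $\R^n\setminus X$ is $(k-1)$-connected and contains a $k$-sphere that links $e_h$ once. As $2k<n$, we may take this sphere smoothly embedded. Its normal bundle is stably trivial of rank $h+1>k$, hence trivial. Choose a tube $S^k\times D^{h+1}$ around it, disjoint from $X$, and let $\Sigma$ be its boundary.

(3) \emph{The bundle $B$.} Write $\ell=2\nu-3$, so that $\nu$ is odd and $k-(2\nu-1)\in\{0,1,2,7\}$. Let $\eta_1$ and $\sigma_7$ be the stable Hopf maps of degrees $1$ and $7$. Choose a smooth map $g:S^k\to S^{2\nu-1}\subset\mathbb C^\nu$ representing $1$, $\eta_1$, $\eta_1^2$ or $\sigma_7$, respectively. Using the Hermitian inner product, put
\[
B=\{(x,z)\in S^k\times\mathbb C^\nu:\ |z|=1/2,\ \langle z,g(x)\rangle=0\}.
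\]
This is the pullback under $g$ of the Stiefel bundle $V_2(\mathbb C^\nu)\to S^{2\nu-1}$. For odd $\nu$, the $(2\nu-1)$-cell of $V_2(\mathbb C^\nu)$ is attached to the fibre by $\eta_1$ \cite{James}. So the $k$-cell of $B$ is attached by $\eta_1$, $\eta_1^2$, $\eta_1^3$ or $\eta_1\sigma_7$. Each of these has stable order two \cite{Toda}.

Since $2\nu\le h+1$, we can regard $B$ as a submanifold of the interior of the tube in (2). It is cut out by independent equations, so it has a product neighbourhood $B\times D'$ there. The disc $D'$ has dimension $h+1-\ell\ge m$. Define $E$ on $B\times D^m$ by embedding $D^m$ in the interior of $D'$. This completes (c). The class $e_k$ projects to $\pm[S^k]$, which gives the first three linking numbers in (d).

(4) \emph{The manifold $A$.} Since $\ell$ is odd, a nonzero multiple of the generator of $H^\ell(B)$ is induced by a smooth map $B\to S^\ell$ \cite{Serre}. A regular fibre $Z$ of this map has nonzero intersection number with $e_\ell$. It has a product neighbourhood in $B$, which contains $Z\times D^m$ because $\ell\ge m$. Put $A=Z\times\partial D'$, and let $E$ embed $A\times D^m$ as $(Z\times D^m)\times\partial D'$. The dimension of $A$ is $k+h-\ell=n-1-\ell$. Since $A$ bounds $Z\times D'$, we have $\lk(e_\ell,A)\ne0$.

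(5) \emph{The function $f$.} The four compact sets $X$, $E(B\times D^m)$, $E(A\times D^m)$ and $\Sigma$ are disjoint. On the last three the label is a continuous function. On $X$, a partition of unity gives a continuous function within $3\eta$ of every label. Extend these functions to a continuous $f_1:\R^n\to\R^m$. Let $f_2$ be the radial retraction of $(1+4\eta)f_1$ onto $D^m$; then $|f_2|=1$ on $Y$. Finally let $f=\chi f_2$, where $\chi:\R^n\to[1-\eta,1]$ is continuous and equals $1$ exactly on $Y$. This gives (a). \qed

\subsection{Proof of Lemma~\ref{lem:rigid}}

(1) \emph{From $\beta$ to a stable map.} The map $(y,o)\mapsto(y-o)/|y-o|$ induces a Spanier--Whitehead duality $\mathfrak d:Y_+\wedge O\to S^{n-1}$ \cite{SW}. The restriction of $\beta$ to $Y\times\{\text{point}\}$ vanishes, because $\dim Y<w-1$. Hence there is a stable map
\[
\hat\beta:Y_+\to S^{m-1}\wedge Y_+\qquad\text{with}\qquad\beta|_{Y\times O}=(1\wedge\mathfrak d)\circ(\hat\beta\wedge1).
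\]
By (\ref{eq:b}), $\hat\beta$ sends $e_t\times[S^{m-1}]$ to $\pm b_t\,[S^{m-1}]\times e_t$, where $b_t=b_t(\beta)$. The top cell of $S^{m-1}_+$ splits off stably. Compose $\hat\beta$ with this splitting and with the projection given by Lemma~\ref{lem:target}(c). After desuspending, we obtain stable self-maps of $\hat P$ and of $B$ that have degree $\pm b_t$ on $e_t$. We take them to be cellular.

(2) \emph{The $b_t$ have the same parity.} In $B$, the difference of the degrees on $e_k$ and $e_\ell$ annihilates the attaching map of the $k$-cell. Thus $b_k\equiv b_\ell\pmod2$.

In $\hat P$, consider the attaching map of the $p$-cell and project to $S^r$. We find that $(b_p\pm b_r)\mu$ is zero if $n$ is even. If $n$ is odd, it is the composite of $\alpha$ with an element of degree $q-r>0$. Since $\mu$ is indecomposable of order two, $b_p\equiv b_r$. For odd $n$, projecting to $S^q$ gives $(b_p\pm b_q)\alpha=0$, so $b_p\equiv b_q$.

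The attaching map of the $h$-cell shows that $(b_h\pm b_r)\mu'$ lies in the kernel of $\pi^s_{h-1}(S^r)\to\pi^s_{h-1}(P)$. This kernel consists of the composites of $\mu$ with elements of degree $h-p>0$. Hence $b_h\equiv b_r$.

These congruences hold for $\beta^*$ too. To connect them, use the homotopy
\begin{equation}\label{eq:swap}
(x,y,v)\longmapsto\big(E(x,(1-\tau)v),\ E(y,-\tau v)\big),\qquad0\le\tau\le1,\quad x,y\in\hat P\sqcup B.
\end{equation}
It stays in $\Omega$, because the two labels are at distance $1$. It starts in $Y\times O$ and ends in $O\times Y$. Evaluate $\beta$ on $e_h\times e_k\times[S^{m-1}]$ at both ends. Since $\lk(e_h,e_k)=\pm1$, we get $b_h(\beta)=\pm b_k(\beta^*)$. Likewise $b_h(\beta^*)=\pm b_k(\beta)$. It remains to compute $\beta|_T$ and to show that $b_p(\beta)\equiv b_p(\beta^*)$.

(3) \emph{The restriction to $T$.} The map $T\to\Omega$ is homotopic in $\Omega$ to each stage of (\ref{eq:swap}). By Lemma~\ref{lem:target}(b), the restriction of $\mathfrak d$ to $E(P\times\{v\})\times E(P\times\{0\})$ therefore pulls back to $\lambda$.

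Let $n$ be odd. Then $\lk(e_p,e_q)=\pm1$ by Lemma~\ref{lem:test}(b). The two ends of (\ref{eq:swap}) give
\[
\beta|_T(e_p\times e_q\times[S^{m-1}])=\pm b_p(\beta)=\pm b_q(\beta^*).
\]
Together with (2), this finishes the odd case.

Let $n$ be even. By Lemma~\ref{lem:target}(c), the homology of $Y$ is free in degrees at least $r-1$. It vanishes in degrees $q-2,\dots,p-1$, since $k+m-1\le q-3$, and it is $\Z$ in degree $p$. Hence $Y_+$ has a stable cell structure whose $p$-skeleton $Y^{(p)}$ consists of one $p$-cell and cells of dimension at most $q-3$.

Apart from its top cell, $Y^{(p)}\wedge P$ has dimension at most $p+q-3<n-2$. So on this complex $\mathfrak d$ is the collapse onto the top cell followed by a unique stable class. The map $E(\cdot,v):P\to Y^{(p)}$ has degree $\pm1$ on the $p$-cell, so this class is $\pm\alpha$ by Lemma~\ref{lem:test}(a).

The complex $P\times S^{m-1}$ has dimension $p+m-1$. On it, $\hat\beta$ therefore factors through $S^{m-1}\wedge Y^{(p)}$, with degree $\pm b_p(\beta)$ on the top cell. It follows that $\beta|_T=\pm b_p(\beta)\alpha_T$.

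Finally, $\beta^*|_T$ is the pullback of $\beta|_T$ under the involution of $T$, which has degree $\pm1$ on the top cell. Thus $b_p(\beta^*)\alpha_T=\pm b_p(\beta)\alpha_T$. The class $\alpha_T$ is nonzero and has $2$-power order, so $b_p(\beta^*)\equiv b_p(\beta)$. \qed

\subsection{Proof of Lemma~\ref{lem:product}}

Let $C=A\times B\times\Sigma\times\hat P\times(S^{m-1})^3$. At the point $(y_1,y_2,y_3,y_4,v_1,v_2,v_3)$ put
\[
x_1=E(y_1,v_1),\qquad x_2=E(y_2,v_2/4),\qquad x_3=y_3,\qquad x_4=E(y_4,v_3).
\]
The labels are $v_1/2$, $v_2/4$, $0$ and $v_3$, so consecutive pairs lie in $\Omega$. We deform each pair separately, keeping its labels at least $1/4$ apart.

In the first pair, move the label of $x_2$ linearly to $-v_1$, and then move the label of $x_1$ linearly to $0$. This gives $(E(y_1,0),E(y_2,-v_1))\in O\times Y$. In the second pair, move the label of $x_2$ linearly to $v_2$. This gives $(E(y_2,v_2),y_3)\in Y\times O$. The third pair already lies in $O\times Y$. So the three classes are pulled back from classes
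\[
u_1\in H^{w-1}(A\times B\times S^{m-1}),\quad u_2\in H^{w-1}(B\times\Sigma\times S^{m-1}),\quad u_3\in H^{w-1}(\Sigma\times\hat P\times S^{m-1}),
\]
which involve three different copies of $S^{m-1}$. We evaluate their product on
\[
[A]\times[B]\times[\Sigma]\times e_h\times[S^{m-1}]^3,
\]
a class of degree $3(w-1)$, using (\ref{eq:b}) and Lemma~\ref{lem:target}(d).

The slant product of $u_1$ with $[A]\times[S^{m-1}]$ lies in $H^\ell(B)=\Z$. Its value on $e_\ell$ is $\pm b_\ell(\beta_1^*)\lk(e_\ell,A)$, so its Poincar\'e dual is this multiple of $e_k$. The slant product of $u_3$ with $e_h\times[S^{m-1}]$ lies in $H^k(\Sigma)=\Z$. Its value on $[S^k]$ is $\pm b_h(\beta_3^*)$, so its Poincar\'e dual is this multiple of $[S^h]$. Lastly, $u_2(e_k\times[S^h]\times[S^{m-1}])=\pm b_k(\beta_2)$. The value of the cup product is therefore
\[
\pm\lk(e_\ell,A)\,b_\ell(\beta_1^*)\,b_k(\beta_2)\,b_h(\beta_3^*).
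\]
The first factor is nonzero, and the other three are odd. \qed

\section{Proof of the main results}
\label{app:main}

\subsection{Proof of Theorem~\ref{th:main}}

First let $m=d_y\ge11$. Take $f$ and $\Omega$ from Section~\ref{sec:width}. After an affine change of the input variable, we may assume that $\Omega\subset\K\times\K$. Choose $0<\varepsilon<1/10$ such that $|f(x)-f(y)|>2\varepsilon$ on $\Omega$.

Suppose that a continuous network of width at most $w$ has error less than $\varepsilon$ on $\K$. By Lemma~\ref{lem:normal}, we may take it to be $\pi F_J$, where $F_j=G_j\circ\cdots\circ G_1\circ\iota$. Points identified by some $F_j$ have the same output. Hence
\[
\Delta_j(x,y)=F_j(x)-F_j(y)\ne0\qquad\text{on }\Omega,\quad0\le j\le J.
\]
If $G_j$ is affine with positive determinant, then $\Delta_{j-1}$ and $\Delta_j$ are homotopic through nowhere zero odd maps. Otherwise $G_j$ is a zigzag layer, and we let $\beta_j^{ii'}\in\pi^{w-1}(\Omega)$ be the classes of the pair $(\Delta_{j-1},\Delta_j)$.

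(1) \emph{Every zigzag layer has $\pa(\beta_j^{+-})=0$.} The map $\Delta_0$ takes values in a proper subspace of $\R^w$, so $\gamma(\Delta_0)=0$. Exchanging $x$ and $y$ changes the signs of $s$, $s'$ and $z$, so $\beta_j^{-+}=\pm(\beta_j^{+-})^*$. By Lemma~\ref{lem:rigid}, $\beta_j^{-+}$ and $\beta_j^{+-}$ have the same parity. Lemma~\ref{lem:flip}(a) and induction now give $\pa(\gamma(\Delta_j))=0$ for all $j$.

Applying Lemma~\ref{lem:flip}(a) again, we get $\pa(\beta_j^{++})=\pa(\beta_j^{+-})$. If this parity were odd, Lemma~\ref{lem:product} would contradict Lemma~\ref{lem:flip}(c).

(2) \emph{The total difference class.} Pull everything back to $T$. Write $E(x,v)-E(y,-v)=(s,z_1)\in\R\times\R^{n-1}$ and $v=(s',z_2)\in\R\times\R^{m-1}$. Then $z=(z_1,z_2)$ lies in $\R^{w-1}$.

The map $\Delta_0=(s,z_1,0)$ is homotopic to $(s,z)$ through nowhere zero odd maps. The first $m$ coordinates of $\Delta_J$ are within $2/5$ of $2v$, so $\Delta_J$ is homotopic in the same sense to $(v,0)$. Since $w>m$, all linear injections $\R^m\to\R^w$ are isotopic. Hence $\Delta_J$ is homotopic to $(s',0,z_2)$, and so to $(s',z)$.

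Let $\beta_0$ be the class $\beta^{+-}$ of the pair $(s,z),(s',z)$. It is given by the germ of $(z_1,z_2)$ along
\[
\{z_1=0,\ s>0\}\cap\{v=(-1,0,\dots,0)\}.
\]
By Lemma~\ref{lem:target}(b), $\beta_0$ is, up to sign, the exterior product of $\lambda$ with the generator of $\pi^{m-1}(S^{m-1})$. Additivity of $d$ and Lemma~\ref{lem:flip}(b) give
\begin{equation}\label{eq:total}
\tr\Big(\beta_0+\sum_j\pm\beta_j^{+-}|_T\Big)=0,
\end{equation}
where the sum runs over the zigzag layers.

(3) \emph{The contradiction.} By (1), all the integers $b_p(\beta_j^{+-})$ are even. If $n$ is even, then $\beta_0=\pm\alpha_T$. By Lemma~\ref{lem:rigid}, the class inside the transfer in (\ref{eq:total}) is an odd multiple of $\alpha_T$. This contradicts Lemma~\ref{lem:test}(a). If $n$ is odd, then $\beta_0$ has the value $\pm1$ on $e_p\times e_q\times[S^{m-1}]$. By Lemma~\ref{lem:rigid}, every other term has an even value there. This contradicts Lemma~\ref{lem:test}(b). The theorem is proved for $d_y\ge11$.

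(4) \emph{Smaller output dimensions.} We show that if continuous networks of width $d_x+d_y-1$ have $C$-UAP for $d_y$ outputs, then those of width $d_x+d_y$ have it for $d_y+1$ outputs. By the Stone--Weierstrass theorem, the additional output can be approximated by a sum $c_0+\sum_ic_i\exp(a_i\cdot x)$ with all $a_i\ne0$.

Keep $x$ in $d_x$ neurons and accumulate this sum in one more. For each $i$, make $a_i\cdot x$ a coordinate by an invertible linear map, apply $\exp$ to it, and add $c_i$ times the result to the accumulator. Then undo both steps, using a continuous activation that agrees with $\log$ on the relevant compact interval. Finally, run the network for the first $d_y$ outputs while the identity activation carries the accumulator. The total width is $d_x+d_y$.

So a failure of the theorem for some $d_y<11$ would give a failure for $d_y=11$, with the same $d_x\ge N(d_y)=N(11)$. \qed

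\subsection{Proof of Corollary~\ref{cor:exact}}

The lower bound is Theorem~\ref{th:main}. By \cite{HS}, ReLU networks of width $d_x+d_y$ are dense in $C(\K,\R^{d_y})$. In such a network, replace every ReLU by the same width-one network built from the ReLU-like activation, chosen close to ReLU on a sufficiently large interval. This keeps the width and changes the output on $\K$ arbitrarily little. \qed

\end{document}
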